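\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\regret}{\mathcal{R}}
\newcommand{\otil}{\widetilde{O}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{interface}{Interface}

\title{Comparator-Adaptive Convex Bandits with $\sqrt{T}$ Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a black-box reduction that makes a convex bandit algorithm adapt to the norm of the comparator, at the price of one extra dimension and the square root of a logarithm. For $L$-Lipschitz convex losses with a known value at the origin, it yields regret $\epsilon+\otil(\|u\|Ld^{3/2}\sqrt{T})$ against all comparators $u$, for any norm and any closed convex domain containing the origin, bounded or not. The bound holds in expectation and with high probability. It improves the $T^{3/4}$ rate of van der Hoeven, Cutkosky and Luo, answers their question of whether $\sqrt{T}$ is attainable, and matches the best non-adaptive rate up to logarithmic factors.
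\end{abstract}

\section{Introduction}\label{sec:intro}

A shopkeeper who experiments with her prices learns one number a day: how the prices she posted compared with business as usual. If the usual prices are almost right, she wants the experiments to cost almost nothing. If they are far off, she wants to find much better ones, and she does not know beforehand which case she is in.

Bandit convex optimization models this situation. In rounds $t=1,\dots,T$, an adversary selects a convex loss $\ell_t$ on a domain $\W\subseteq\R^d$, and the learner selects $w_t\in\W$ and sees the single number $\ell_t(w_t)$. Its regret against a comparator $u\in\W$ is
\[
\regret_T(u)=\sum_{t=1}^T\bigl(\ell_t(w_t)-\ell_t(u)\bigr).
\]
A \emph{comparator-adaptive} learner has regret at most a small constant $\epsilon$ against the origin, and regret roughly proportional to $\|u\|$ against every other $u$.

Van der Hoeven, Cutkosky and Luo \cite{HCL} introduced this goal for bandits. For $L$-Lipschitz losses with $\ell_t(0)$ known, they obtained expected regret $\otil(1+\|u\|L\sqrt d\,T^{3/4})$ on $\R^d$, and a $T^{2/3}$ rate under smoothness. They asked whether $\sqrt T$ is possible for general convex losses. They also left open whether smoothness gives a rate better than $T^{3/4}$ on constrained domains.

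We obtain the rate $\sqrt T$ in all of these settings. Our main result, Theorem~\ref{thm:main}, starts from any algorithm with regret $O(A\sqrt n)$ over $n\le T$ rounds for bounded convex losses on convex bodies in $\R^{d+1}$, against adaptive adversaries. It produces an algorithm on $\W$ with
\[
\E[\regret_T(u)]\le \epsilon+O\left(AL\|u\|\sqrt{T\log\bigl(1+AL\|u\|\sqrt T/\epsilon\bigr)}\right)
\qquad\text{for all }u\in\W.
\]
Apart from the factor $A$, this is the optimal full-information bound. Recent algorithms \cite{BJLR,HZ,MT} have $A=\otil(d^{3/2})$, and Table~\ref{tab:results} lists the consequences.

\begin{table}[t]
\centering
\caption{Expected regret for $L$-Lipschitz losses, without additive constants and logarithmic factors. Bounds that involve $c$ assume $\frac1c\ball\subseteq\W\subseteq\ball$. Our $\sqrt T$ bounds hold on every domain and in every norm. The other entries are Euclidean.}
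\label{tab:results}
\medskip
\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
Setting & Bound in \cite{HCL} & This paper\\
\hline
Linear, constrained & $\|u\|Lcd\sqrt T$ & $\|u\|Ld\sqrt T$\\
Convex, unconstrained & $\|u\|L\sqrt d\,T^{3/4}$ & $\|u\|L\min\{d^{3/2}\sqrt T,\sqrt d\,T^{3/4}\}$\\
Convex, constrained & $\|u\|Lc\sqrt d\,T^{3/4}$ & $\|u\|L\min\{d^{3/2}\sqrt T,\sqrt{cd}\,T^{3/4}\}$\\
$\beta$-smooth, unconstrained & $\max\{\|u\|,\|u\|^2\}\beta(dLT)^{2/3}$ & $\|u\|Ld^{3/2}\sqrt T$\\
Convex, $\ell_t(0)\in[-B,B]$ unknown & -- & $(B+\|u\|L)d^{3/2}\sqrt T$\\
\hline
\end{tabular}
\end{table}

The convex bound also holds with high probability for all $u$ at once, so $u$ may be chosen after the losses are known. In that form it is optimal up to logarithmic factors, in the regimes described in Section~\ref{sec:lower}. Lipschitz continuity can be weakened to a growth condition. For Lipschitz losses on Euclidean $\R^d$, a round takes $O(d^2\log^2T)$ arithmetic operations.

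\paragraph{Techniques}
It is natural to run a bandit algorithm on a ball of radius $\rho$ and enlarge the ball when necessary. The difficulty is to decide when. If we stay, we need a guarantee against distant points whose losses we never observe. If we move, we need to have gained enough on every nearby point to pay for exploring a larger ball. An ordinary regret bound provides neither.

We let the base algorithm choose a \emph{map} $w\mapsto x+(1-\theta)w$, where $\|x\|\le\rho$ and $\theta\in[0,1]$. We apply its random map to the fixed point of its average map and play the result. One available map moves a fraction $\rho/\|u\|$ of the way towards a distant $u$, and competing with this map controls the regret against $u$. The fixed point has norm $O(\rho)$ unless $\theta$ is small on average. In that case we raise an \emph{alarm}: we play the origin and give the base algorithm an artificial loss that favours $\theta=1$. Nearby comparators correspond to maps with $\theta=1$. Each alarm therefore uses up part of the base algorithm's regret allowance against them, and after enough alarms the real regret against them must be negative. The number of alarms thus tells us when to enlarge the ball.

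\paragraph{Related work}
Comparator adaptivity under full information is well developed \cite{SM,Ora,MO,CO}. The closest work to ours is \cite{HCL}, which adapts the scale and direction decomposition of \cite{CO} to the gradient estimator of \cite{FKM}. The later comparator-adaptive bandit results that we know of \cite{LZZZ,RJCV,JBIC} concern linear losses on unconstrained domains. A $T^{2/3}$ rate for smooth losses on unbounded domains appears in \cite{TK}. For bounded domains and non-adaptive regret, $\mathrm{poly}(d)\sqrt T$ bounds were improved in a series of papers including \cite{BLE,Lat,FHLM}, and have reached $\otil(d^{3/2}\sqrt T)$ \cite{BJLR,MT,HZ}. We use these results as black boxes, and the exponent $3/2$ is theirs.

Several of our ingredients have a history. Lifting $u$ to $(\theta u,\theta)$ is standard in approachability \cite{ABH}; see \cite{GKO} for a recent use in learning-rate-free optimization. Playing a fixed point of a learned map is the basis of swap and $\Phi$-regret algorithms \cite{BM,GGM}, and our fixed point has the form of the tilted average in MetaGrad \cite{EK}. The random iteration in Lemma~\ref{lem:sampled} is modelled on the core distribution of \cite{BLE}. Restarting once regret is negative appears in \cite{HL,BLE}, and paying for a larger scale out of past gains is the reward doubling of \cite{SM}. Our contribution is the reduction that combines the lifting with alarms, together with the epoch schedule that limits its overhead.

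\section{Preliminaries}\label{sec:prelim}

This section fixes the model and records the published bounds that we use.

\paragraph{Notation and definitions}
We write $\|\cdot\|$ for an arbitrary norm on $\R^d$, $\|\cdot\|_\star$ for its dual, and $\ball$ for the Euclidean unit ball. Lipschitz constants refer to $\|\cdot\|$. A convex body is a compact convex set with non-empty interior. For a set $I$ of rounds, $\regret_I(u)=\sum_{t\in I}(\ell_t(w_t)-\ell_t(u))$. The notation $\otil$ hides logarithmic factors. As in \cite{HCL}, we specify subroutines through interfaces.

\subsection{Bandit Convex Optimization}

The domain $\W$ is closed and convex and contains $0$. By passing to its span, we may assume that it has non-empty interior. The adversary may base $\ell_t$ on everything that happened before round $t$, but not on the learner's random draws in round $t$. The learner knows $T$ and two numbers $L,r>0$ such that
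\begin{equation}\label{eq:growth}
|\ell_t(w)|\le L\max\{r,\|w\|\}\qquad\text{for all $t$ and all }w\in\W.
\end{equation}
In the setting of \cite{HCL}, $\ell_t$ is $L$-Lipschitz and its known value at $0$ can be subtracted. Then \eqref{eq:growth} holds for \emph{every} $r>0$, and $r$ is a free parameter.

\subsection{Black-Box Learners on Bounded Domains}

\begin{interface}[Base learner]\label{int:base}
The input is a convex body $\Z\subset\R^{d+1}$ and a horizon $n\le T$. In step $s$ the learner announces a distribution $q_s$ on $\Z$. An adversary picks a convex $f_s:\Z\to[-1,1]$, using the past, $q_s$, and its own randomness. The learner then draws $z_s\sim q_s$ and observes $f_s(z_s)$. Consider the inequality
\[
\sum_{s=1}^n\bigl(f_s(z_s)-f_s(z)\bigr)\le A_0\sqrt n .
\]
The learner has \emph{rate $A_0$ in expectation} if, for every $n\le T$, this holds in expectation for each fixed $z\in\Z$. It has \emph{rate $A_0$ with failure probability $\delta$} if, for every $n\le T$, with probability at least $1-\delta$ it holds for all $z\in\Z$. The rate may depend on $d$, $T$ and $\delta$.
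\end{interface}

The following results supply base learners. Both allow adaptive adversaries, and $C$ denotes a universal constant.

\begin{fact}[He and Zhang {\cite[Theorems 1 and 6, Remark 8]{HZ}}]\label{fact:convex}
Consider $n$ rounds with convex losses taking values in $[0,1]$ on a convex body in $\R^m$, and let $\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] There is an algorithm whose regret against the best point in hindsight is, with probability at least $1-\delta$, at most $Cm\sqrt{(m+\ln(1/\delta))n}\,\ln^{3/2}(en)$. After an affine preprocessing of the body, drawing an action and updating each take $O(m^2)$ arithmetic operations and $O(1)$ evaluations of the body's gauge. Rescaling is the only preprocessing needed if the body lies between concentric Euclidean balls of radii $1$ and $\sqrt m$.
\item[(b)] If the body lies between concentric Euclidean balls of radii $1$ and $\kappa$, one-point gradient descent has regret at most $C\sqrt\kappa\,\bigl(m(m+\ln(1/\delta))\bigr)^{1/4}n^{3/4}$ with probability at least $1-\delta$.
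\end{enumerate}
\end{fact}

\begin{fact}[Bubeck, Cesa-Bianchi and Kakade \cite{BCK}]\label{fact:linear}
For linear losses bounded by $1$ in absolute value on a set of $N$ points in $\R^m$, exponential weights with John's exploration has expected regret at most $C\sqrt{mn\ln N}$ against each fixed point. By discretization, it achieves $Cm\sqrt{n\ln(en)}$ on any compact set.
\end{fact}

\section{A Comparator-Adaptive Black-Box Reduction}\label{sec:reduction}

We first describe a round at a fixed radius, and then how the radius changes. The proofs for this section are in Appendix~\ref{app:reduction}.

\subsection{Anchors and Alarms}

For $\rho\ge r$ define the lifted domain
\[
\Z_\rho=\text{the closure of }\bigl\{(\theta u,\theta):u\in\W,\ 0<\theta\le1,\ \theta\|u\|\le\rho\bigr\}\subset\R^{d+1}.
\]
The set in braces is the intersection of a convex cone with a cylinder, so $\Z_\rho$ is convex and compact. It contains the origin and $\{u\in\W:\|u\|\le\rho\}\times\{1\}$, so it is a convex body. Since $\W$ is closed and convex, every $(x,\theta)\in\Z_\rho$ satisfies
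\begin{equation}\label{eq:lift}
\|x\|\le\rho,\qquad x+(1-\theta)a\in\W\ \text{ for all }a\in\W,\qquad x/\theta\in\W\ \text{ if }\theta>0 .
\end{equation}
We call the point $a$ to which the map $(x,\theta)$ is applied the \emph{anchor}.

\begin{interface}[Anchor rule]\label{int:anchor}
The input is a radius $\rho\ge r$ and a distribution $q$ on $\Z_\rho$. The output, which may be random, is either an alarm or an anchor $a\in\W$ with $\|a\|\le3\rho$. For $(x,\theta)\sim q$ independent of the output, and every loss $\ell$ available to the adversary, the rule ensures
\begin{align}
\E\Bigl[\mathbf 1\{\text{no alarm}\}\bigl(\ell(a)-\ell(x+(1-\theta)a)\bigr)\Bigr]&\le 4L\rho/\sqrt T,\label{eq:anchor}\\
\E\bigl[\mathbf 1\{\text{alarm}\}(2\theta-1)\bigr]&\le1/\sqrt T.\label{eq:alarm}
\end{align}
\end{interface}

In words, the anchor is on average almost as good as the point played, and alarms occur essentially only when $\theta$ is below $1/2$ on average. The simplest implementation uses the mean of $q$.

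\begin{lemma}[Exact rule]\label{lem:exact}
Let $(\bar x,\bar\theta)$ be the mean of $q$. Raise an alarm if $\bar\theta<1/2$, and otherwise output $a=\bar x/\bar\theta$. This implements Interface~\ref{int:anchor} for all convex losses satisfying \eqref{eq:growth}.
\end{lemma}

The mean may be expensive to compute. For Lipschitz losses, $O(\log^2T)$ samples from $q$ suffice. These samples are internal to the learner and require no loss evaluations.

\begin{lemma}[Sampled rule]\label{lem:sampled}
Let $h=\lceil2\ln(eT)\rceil$ and $b=\lceil162\ln(4(h+1)\sqrt T)\rceil$. Let $(\hat x_i,\hat\theta_i)$, $i=0,\dots,h$, be independent, each the average of $b$ independent draws from $q$. Raise an alarm if $\hat\theta_0<4/9$. Otherwise compute
\[
y_0=0,\qquad y_i=\hat x_i+(1-\hat\theta_i)y_{i-1}\quad(i=1,\dots,h),
\]
and output $a=y_h$ if $\|y_h\|\le3\rho$, and $a=0$ if not. This implements Interface~\ref{int:anchor} for all $L$-Lipschitz convex losses satisfying \eqref{eq:growth}.
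\end{lemma}

\subsection{Adapting the Radius}

Algorithm~\ref{alg:main} runs in epochs. Each epoch has a level $k\ge1$, which determines a radius, a maximal length, a regret allowance and an alarm budget:
\begin{equation}\label{eq:params}
\rho_k=r\,2^{k-1}\sqrt k,\qquad n_k=\lceil T/k\rceil,\qquad G_k=A\sqrt{2T/k},\qquad N_k=\lceil6G_k\rceil .
\end{equation}
An epoch that reaches its alarm budget is \emph{promoted}, and the level goes up. Otherwise the level goes down. Since $n_1=T$, the level can drop to $0$ only when the game is over. The shorter epochs at higher levels are what reduce the overhead from a logarithm to its square root.

\begin{algorithm}[t]
\caption{Black-Box Reduction with Alarms}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} base learner, anchor rule, $T$, $L$, $r$, and $A\ge1$. Set $k=1$.
\WHILE{rounds remain}
\STATE Start a new base learner on $\Z_{\rho_k}$ with horizon $n_k$
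\REPEAT
\STATE In the current round $t$, get $q_t$ from the base learner and call the anchor rule on $(\rho_k,q_t)$
\STATE Let the base learner draw $z_t=(x_t,\theta_t)\sim q_t$ with fresh randomness
\IF{the rule returned an anchor $a_t$}
\STATE Play $w_t=x_t+(1-\theta_t)a_t$ and report $\ell_t(w_t)/(4L\rho_k)$ to the base learner
\ELSE
\STATE Play $w_t=0$ and report $1-2\theta_t$ to the base learner
\ENDIF
\UNTIL{the epoch has had $N_k$ alarms or $n_k$ rounds, or $t=T$}
\STATE Set $k\leftarrow k+1$ if the epoch had $N_k$ alarms, and $k\leftarrow k-1$ otherwise
\ENDWHILE
\end{algorithmic}
\end{algorithm}

In an epoch with radius $\rho$, the reported number is $f_t(z_t)$ for the surrogate loss
\begin{equation}\label{eq:surrogate}
f_t(x,\theta)=
\begin{cases}
\ell_t\bigl(x+(1-\theta)a_t\bigr)/(4L\rho)&\text{if there is no alarm,}\\
1-2\theta&\text{if there is an alarm.}
\end{cases}
\end{equation}
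By \eqref{eq:lift}, the argument of $\ell_t$ lies in $\W$ and has norm at most $4\rho$. Hence all plays are feasible, and $f_t$ maps $\Z_\rho$ to $[-1,1]$. The function $f_t$ is convex, it is affine when $\ell_t$ is linear, and it is fixed before $z_t$ is drawn. The base learner therefore faces an adversary of the kind allowed by Interface~\ref{int:base}.

The next lemma is the central step. It holds for every realization of the game.

\begin{lemma}\label{lem:epoch}
Consider an epoch with rounds $I$, radius $\rho$ and $M$ alarms. For $u\in\W$ let $\lambda=\rho/\max\{\rho,\|u\|\}$, so that $(\lambda u,\lambda)\in\Z_\rho$. Define
\[
\xi_t=\mathbf 1\{\text{no alarm at }t\}\frac{\ell_t(a_t)-\ell_t(w_t)}{4L\rho},
\qquad
\zeta_t=\mathbf 1\{\text{alarm at }t\}(2\theta_t-1),
\]
\[
X(u)=\sum_{t\in I}\bigl(f_t(z_t)-f_t(\lambda u,\lambda)\bigr)+(1-\lambda)\sum_{t\in I}\xi_t+\sum_{t\in I}\zeta_t .
\]
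Then
\[
\regret_I(u)\le
\begin{cases}
L\rho\,\bigl(4X(u)-2M\bigr)&\text{if }\|u\|\le\rho,\\
L\|u\|\,\bigl(4X(u)+6M\bigr)&\text{if }\|u\|>\rho.
\end{cases}
\]
\end{lemma}

At level $k$ the two interfaces bound $X(u)$ by $G_k$, in expectation or with high probability. A promoted epoch then has regret at most $-8L\rho_kG_k$ against nearby comparators, and this pays for the following epochs at higher levels. Against a distant comparator an epoch costs $O(L\|u\|G_k)$, however small the radius is. Summing over epochs gives our main result.

\begin{theorem}\label{thm:main}
Suppose that the losses are convex and satisfy \eqref{eq:growth}, that the anchor rule implements Interface~\ref{int:anchor}, and that the base learner implements Interface~\ref{int:base} on the bodies $\Z_\rho$. Let
\[
F(u)=AL\sqrt T\left(6r+400\,\|u\|\sqrt{\log_2\bigl(1+2\|u\|/r\bigr)}\right).
\]
\begin{enumerate}
\item[(a)] If the base learner has rate $A_0$ in expectation and $A\ge A_0+2$, then Algorithm~\ref{alg:main} has $\E[\regret_T(u)]\le F(u)$ for every $u\in\W$.
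\item[(b)] If it has rate $A_0$ with failure probability $\delta/(3T)$ and $A\ge A_0+2+3\sqrt{2\ln(3T/\delta)}$, then with probability at least $1-\delta$ we have $\regret_T(u)\le F(u)$ for all $u\in\W$ simultaneously.
\end{enumerate}
For linear losses, the base learner's guarantee is needed only for affine $f_s$.
\end{theorem}

When \eqref{eq:growth} holds for every $r>0$, we fix $\epsilon>0$ and take $r=\epsilon/(6AL\sqrt T)$. The bound becomes
\begin{equation}\label{eq:eps}
F(u)=\epsilon+400\,AL\|u\|\sqrt{T\log_2\bigl(1+12AL\|u\|\sqrt T/\epsilon\bigr)} .
\end{equation}

\section{Comparator-Adaptive Linear Bandits}\label{sec:linear}

For constrained linear bandits, the bound of \cite{HCL} has a factor $c$, the inverse radius of a ball around the origin contained in $\W$. Our reduction has no such factor, and the origin may even lie on the boundary. The proof is in Appendix~\ref{app:linear}.

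\begin{theorem}\label{thm:linear}
Let $\ell_t(w)=\langle g_t,w\rangle$ with $\|g_t\|_\star\le L$. For every $\epsilon>0$, an instance of Algorithm~\ref{alg:main} has expected regret at most \eqref{eq:eps} against every $u\in\W$, with $A=O(d\sqrt{\ln(eT)})$.
\end{theorem}

This result is of interest for general domains and norms. For Euclidean $\R^d$ we claim no improvement over the specialized methods of \cite{RJCV,JBIC}.

The linear case also shows that the square root of a logarithm cannot be removed from Theorem~\ref{thm:main}. For $\W=\R$, the body $\Z_\rho$ is a rectangle. An affine function on it is minimized at a vertex, so Fact~\ref{fact:linear} on the four vertices gives $A=O(1)$. Then \eqref{eq:eps} has the order of the known lower bound for unconstrained linear optimization, which holds even under full information \cite{SM,Ora}.

\section{Comparator-Adaptive Convex Bandits}\label{sec:convex}

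We now apply the reduction to general convex losses. The proofs are in Appendix~\ref{app:convex}.

\subsection{Unconstrained and Constrained Convex Bandits}

\begin{theorem}\label{thm:convex}
Suppose that the losses are convex and $|\ell_t(w)|\le L\|w\|$ on $\W$, as is the case if they are $L$-Lipschitz and vanish at $0$. For every $\epsilon>0$ and $\delta\in(0,1)$, an instance of Algorithm~\ref{alg:main} ensures with probability at least $1-\delta$ that, for all $u\in\W$,
\[
\regret_T(u)\le\epsilon+400\,AL\|u\|\sqrt{T\log_2\bigl(1+12AL\|u\|\sqrt T/\epsilon\bigr)},
\]
where $A=O\bigl(d\sqrt{d+\ln(T/\delta)}\,\ln^{3/2}(eT)\bigr)$. Another instance satisfies the same bound in expectation, with $A=O\bigl(d\sqrt{d+\ln T}\,\ln^{3/2}(eT)\bigr)$. In particular,
\[
\E[\regret_T(u)]\le\epsilon+\otil\bigl(\|u\|Ld^{3/2}\sqrt T\bigr)\qquad\text{for all }u\in\W .
\]
\end{theorem}

For Lipschitz losses we may use the sampled rule. A round then takes $O(d^2\log^2T)$ arithmetic operations, one norm evaluation and $O(\log^2T)$ gauge evaluations, in addition to the base learner's preprocessing at the start of each epoch. On Euclidean $\R^d$, the map $(x,\theta)\mapsto(x/\rho,2\theta-1)$ sends $\Z_\rho$ to $\ball\times[-1,1]$. This cylinder lies between balls of radii $1$ and $\sqrt2$, and its gauge takes $O(d)$ operations. The whole cost is then $O(d^2\log^2T)$ per round.

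For $T<d^4$, the rate $\sqrt d\,T^{3/4}$ is smaller than $d^{3/2}\sqrt T$. A different base learner covers this range, so we match or improve the general convex bounds of \cite{HCL} at every horizon, up to logarithmic factors. We can also dispense with knowledge of $\ell_t(0)$.

\begin{theorem}\label{thm:variants}
Let the losses be convex and $L$-Lipschitz.
\begin{enumerate}
\item[(a)] Suppose that $\ell_t(0)=0$ and the norm is Euclidean. Suppose also that $\frac1c\ball\subseteq\W\subseteq\ball$, or that $\W=\R^d$ and $c=1$. For every $\epsilon>0$, an instance of Algorithm~\ref{alg:main} has $\E[\regret_T(u)]\le\epsilon+\otil(\|u\|L\sqrt{cd}\,T^{3/4})$ for all $u\in\W$.
\item[(b)] Suppose that the values $\ell_t(0)$ are unknown but lie in $[-B,B]$ for a known $B>0$. An instance of Algorithm~\ref{alg:main} has $\E[\regret_T(u)]\le\otil\bigl((B+\|u\|L)d^{3/2}\sqrt T\bigr)$ for all $u\in\W$.
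\end{enumerate}
\end{theorem}

\subsection{Lower Bounds}\label{sec:lower}

Losses that vanish at the origin could conceivably be easier than general bounded losses. The following converse to Theorem~\ref{thm:main} shows that they are not.

\begin{lemma}\label{lem:converse}
Let $d\ge2$, let $\ball'$ be the Euclidean unit ball of $\R^{d-1}$, and let $\W=\{(sy,s):y\in\ball',\ s\in[0,1]\}$. Suppose that, against convex losses with $|\ell_t(w)|\le\|w\|_2$, a learner ensures with probability at least $1-\delta$ that $\regret_T(u)\le\epsilon+\Gamma\|u\|_2$ for all $u\in\W$. Then there is a learner on $\ball'$ whose regret against convex $[0,1]$-valued losses is at most $\epsilon+\sqrt2\,\Gamma$ with probability at least $1-\delta$. If the hypothesis is restricted to $2$-Lipschitz losses, the conclusion holds for $\frac12$-Lipschitz losses.
\end{lemma}

Two known lower bounds on $\ball'$ now transfer.

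First, let $\delta\le1/2$ and $T\ge d^3\ln(1/\delta)$. By \cite[Theorem 3(b)]{HZ}, $\frac14$-Lipschitz losses with exact feedback force regret $\Omega(d\sqrt{T\ln(1/\delta)})$ with probability greater than $\delta$. So for $\ln(1/\delta)\ge d$ and constant $\epsilon$, the high-probability bound of Theorem~\ref{thm:convex} is optimal up to logarithmic factors, even for Lipschitz losses.

Second, fix $\delta<1/2$, and let $d$ be sufficiently large and $T\ge d^{10}$. The minimax regret at confidence $1-\delta$ for bounded convex losses is then $\Omega(d^{3/2}\sqrt T/\log d)$. This result is due to \cite{MT}, and we rely on its statement in \cite[Section 2.3]{HZ}. It shows that, at fixed confidence, $d^{3/2}$ is optimal up to logarithmic factors for the class of losses in Theorem~\ref{thm:convex}.

\section{Conclusion}

In bandit convex optimization, adapting to the comparator costs at most one dimension and the square root of a logarithm. Since the reduction is black-box, any better base learner immediately gives a better comparator-adaptive bound.

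Some questions remain. The lower bounds of Section~\ref{sec:lower} concern high-probability regret, and they do not settle the dependence on $d$ of the expected regret against a fixed comparator. Our overhead multiplies the base rate, whereas in high dimension an additive overhead might be possible. Finally, the surrogates \eqref{eq:surrogate} are not strongly convex, so for smooth and strongly convex losses we obtain $\sqrt T$ regret but no further gain in $d$.

\appendix

\section{Details from Section~\ref{sec:reduction}}\label{app:reduction}

\begin{proof}[Proof of Lemma~\ref{lem:exact}]
If $\bar\theta<1/2$, the left side of \eqref{eq:anchor} is $0$ and that of \eqref{eq:alarm} is $2\bar\theta-1<0$.

Suppose $\bar\theta\ge1/2$, so that the left side of \eqref{eq:alarm} is $0$. Since $(\bar x,\bar\theta)\in\Z_\rho$, \eqref{eq:lift} gives $a\in\W$ and $\|a\|\le2\rho$. Moreover,
\[
\E[x+(1-\theta)a]=\bar\theta a+(1-\bar\theta)a=a .
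\]
By Jensen's inequality, the left side of \eqref{eq:anchor} is at most $0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sampled}]
Each average lies in $\Z_\rho$, so all $y_i$ lie in $\W$ by \eqref{eq:lift}. Thus $a\in\W$, and $\|a\|\le3\rho$ by construction. Every point at which we evaluate $\ell$ below has norm at most $4\rho$, so any two of these values differ by at most $8L\rho$. Let $\bar\theta=\E[\theta]$. By Hoeffding's inequality, each of the events $\hat\theta_i\ge\bar\theta+1/18$ and $\hat\theta_i\le\bar\theta-1/18$ has probability at most
\[
p=e^{-b/162}\le\frac1{4(h+1)\sqrt T}.
\]

The left side of \eqref{eq:alarm} equals $(2\bar\theta-1)\Pr(\text{alarm})$. It is non-positive if $\bar\theta\le1/2$, and at most $p$ otherwise. This proves \eqref{eq:alarm}.

If $\bar\theta<7/18$, then $\Pr(\text{no alarm})\le p$. The left side of \eqref{eq:anchor} is then at most $8L\rho p\le L\rho/\sqrt T$.

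Now suppose $\bar\theta\ge7/18$. Define $a$ from the averages $1,\dots,h$ whether or not there is an alarm. The alarm is independent of $(a,x,\theta)$, so it suffices to bound $\E[\ell(a)]-\E[\ell(x+(1-\theta)a)]$ by $4L\rho/\sqrt T$. Introduce one more independent average $(\hat x_{h+1},\hat\theta_{h+1})$, and put
\[
y=\hat x_{h+1}+(1-\hat\theta_{h+1})a .
\]
Given $a$, the point $y$ is an average of $b$ copies of $x+(1-\theta)a$. By convexity, $\E[\ell(y)]\le\E[\ell(x+(1-\theta)a)]$. Let $a'$ be constructed in the same way as $a$, but from the averages $2,\dots,h+1$. It has the same law as $a$, and hence
\[
\E[\ell(a)]-\E[\ell(x+(1-\theta)a)]\le\E[\ell(a')-\ell(y)].
\]
With probability at least $1-(h+1)p$ we have $\hat\theta_i\ge1/3$ for $i=1,\dots,h+1$. On this event all iterates in both constructions have norm at most $3\rho$, by induction and $\rho+\frac23\cdot3\rho=3\rho$. Neither output is then replaced by $0$, and unrolling the two recursions gives
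\[
y-a'=\hat x_1\prod_{i=2}^{h+1}(1-\hat\theta_i),\qquad\text{so}\qquad\|y-a'\|\le(2/3)^h\rho\le\rho/\sqrt T .
\]
By Lipschitz continuity, $\E[\ell(a')-\ell(y)]\le L\rho/\sqrt T+8L\rho(h+1)p\le3L\rho/\sqrt T$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:epoch}]
Write $\Delta_t=f_t(z_t)-f_t(\lambda u,\lambda)$. In a round without an alarm, convexity gives
\begin{align*}
4L\rho\,\Delta_t&=\ell_t(w_t)-\ell_t\bigl(\lambda u+(1-\lambda)a_t\bigr)\\
&\ge\lambda\bigl(\ell_t(w_t)-\ell_t(u)\bigr)-(1-\lambda)\bigl(\ell_t(a_t)-\ell_t(w_t)\bigr).
\end{align*}
That is,
\[
\lambda\bigl(\ell_t(w_t)-\ell_t(u)\bigr)\le4L\rho\bigl(\Delta_t+(1-\lambda)\xi_t\bigr).
\]
In a round with an alarm, $w_t=0$ and $\Delta_t+\zeta_t=(2\lambda-2\theta_t)+(2\theta_t-1)=2\lambda-1$. By \eqref{eq:growth} and $r\le\rho$,
\[
\lambda\bigl(\ell_t(0)-\ell_t(u)\bigr)\le2\lambda L\max\{\rho,\|u\|\}=2L\rho=4L\rho(\Delta_t+\zeta_t)+L\rho(6-8\lambda).
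\]
Summing over $I$ and dividing by $\lambda$ yields
\[
\regret_I(u)\le L\max\{\rho,\|u\|\}\bigl(4X(u)+(6-8\lambda)M\bigr).
\]
If $\|u\|\le\rho$ then $\lambda=1$, which gives the first case. The second follows from $\lambda\ge0$.
\end{proof}

Number the epochs $j=1,\dots,J$. Let $I_j$ and $k_j$ be the rounds and the level of epoch $j$, and let $X_j(u)$ be its quantity from Lemma~\ref{lem:epoch}. Let $k_{J+1}\ge0$ be the level after the last update. Each epoch has at least one round, so $k_j\le j\le T$ for $j\le J$. Therefore every level $k$ that is used satisfies
\begin{equation}\label{eq:basic}
n_k\le\min\{T,2T/k\},\qquad G_k\ge A\sqrt{n_k}\ge1,\qquad 6G_k\le N_k\le7G_k .
\end{equation}
We need to know how often low levels are visited.

\begin{lemma}\label{lem:count}
For every integer $K\ge0$ and every realization, $\sum_{j\le J:\,k_j\le K}k_j^{-1/2}\le5\sqrt K$.
\end{lemma}

\begin{proof}
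The sum is empty for $K=0$, so let $K\ge1$. Among the epochs $j<J$ at level $k$, let $U_k$ be the number that are promoted and $V_k$ the number that are not. Each of the latter lasts $n_k\ge T/k$ rounds, so $\sum_kV_k/k\le1$. Between two moves from level $k$ to $k+1$ there is a move from $k+1$ to $k$, so $U_k\le1+V_{k+1}$. The last epoch contributes at most $1$. The sum is thus at most
\[
1+\sum_{k=1}^K\frac1{\sqrt k}+\sum_{k=1}^K\frac{V_k}{k}\sqrt k+\sum_{k=1}^K\frac{V_{k+1}}{k+1}\cdot\frac{k+1}{\sqrt k}
\le1+(2\sqrt K-1)+\sqrt K+2\sqrt K=5\sqrt K.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first show that, for every realization and every $u\in\W$,
\begin{equation}\label{eq:pathwise}
\regret_T(u)\le F(u)+4L\sum_{j=1}^J\max\{\rho_{k_j},\|u\|\}\bigl(X_j(u)-G_{k_j}\bigr).
\end{equation}

For $k\ge0$ let $P_k=2^{k-1}LrA\sqrt{2T}$. By \eqref{eq:params}, $P_k=L\rho_kG_k$ for $k\ge1$. Let $K$ be the number of $k\ge1$ with $\rho_k<\|u\|$. The radii increase, so these are the levels $1,\dots,K$. If $K\ge1$ then $r2^{K-1}<\|u\|$, so in all cases $K\le\log_2(1+2\|u\|/r)$. Define the potential
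\[
\Psi(k)=8P_{\max\{k,K\}} .
\]
Fix an epoch $j$, and write $k=k_j$, $X=X_j(u)$ and $S_j=\regret_{I_j}(u)+\Psi(k_{j+1})-\Psi(k_j)$. We bound $S_j$ using Lemma~\ref{lem:epoch} and \eqref{eq:basic}, in three cases.

\begin{itemize}
\item Suppose $k>K$ and the epoch is promoted. It has $N_k\ge6G_k$ alarms, and the potential rises by $8P_k$. Hence
\[
S_j\le4L\rho_kX-12P_k+8P_k=4L\rho_k(X-G_k).
\]
\item Suppose $k>K$ and the epoch is not promoted. The potential falls by $8P_k-8P_{k-1}=4P_k$. Hence
\[
S_j\le4L\rho_kX-4P_k=4L\rho_k(X-G_k).
\]
\item Suppose $k\le K$. There are at most $7G_k$ alarms. The potential changes only if $k=K$ and the epoch is promoted, in which case it rises by $8P_k\le8L\|u\|G_k$. Hence
\[
S_j\le L\|u\|(4X+42G_k+8G_k)=4L\|u\|(X-G_k)+54L\|u\|G_k .
\]
\end{itemize}

By telescoping, $\regret_T(u)=\sum_jS_j+\Psi(1)-\Psi(k_{J+1})$. Since $\Psi$ is non-decreasing,
\[
\Psi(1)-\Psi(k_{J+1})\le\Psi(1)-\Psi(0)\le4P_1\le6rAL\sqrt T .
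\]
By Lemma~\ref{lem:count},
\[
54L\|u\|\sum_{j\le J:\,k_j\le K}G_{k_j}\le270\sqrt2\,AL\|u\|\sqrt{TK}\le400\,AL\|u\|\sqrt{TK}.
\]
These two bounds add up to at most $F(u)$, which proves \eqref{eq:pathwise}.

It remains to control $X_j(u)$. Fix $j\le T$ and condition on a history at which epoch $j$ is about to start. This fixes $k_j$, the horizon $n=n_{k_j}$ and, for each $u$, the point $(\lambda u,\lambda)$. If the epoch has fewer than $n$ rounds, extend it for the analysis to $n$ steps, with $f_t\equiv0$ and $\xi_t=\zeta_t=0$ in the added steps. This leaves $X_j(u)$ unchanged. Whether a step is an added one is known before it begins, so Interface~\ref{int:base} applies to the extended sequence.

We have $\xi_t\in[-2,2]$ and $\zeta_t\in[-1,1]$. Given the past, $\ell_t$ and $q_t$, Interface~\ref{int:anchor} bounds the conditional mean of each by $1/\sqrt T$. For each of the two sequences, the conditional means therefore sum to at most $n/\sqrt T\le\sqrt n$.

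For part (a), fix $u$. Given the history at the start of epoch $j$, the expectation of $X_j(u)$ is at most
\[
(A_0+2)\sqrt n\le A\sqrt n\le G_{k_j}.
\]
Both the event $\{j\le J\}$ and the weight $\max\{\rho_{k_j},\|u\|\}$ are determined by that history. The sum in \eqref{eq:pathwise} thus consists of at most $T$ bounded terms, each with non-positive expectation. This proves (a).

For part (b), let $\delta'=\delta/(3T)$. By the base learner's guarantee and the Azuma--Hoeffding inequality, each of the following fails with conditional probability at most $\delta'$:
\begin{gather*}
\sup_{z\in\Z_{\rho_{k_j}}}\sum_{t\in I_j}\bigl(f_t(z_t)-f_t(z)\bigr)\le A_0\sqrt n,\\
\sum_{t\in I_j}\xi_t\le\sqrt n+2\sqrt{2n\ln(1/\delta')},\qquad
\sum_{t\in I_j}\zeta_t\le\sqrt n+\sqrt{2n\ln(1/\delta')}.
\end{gather*}
None of these events involves $u$. Since $0\le1-\lambda\le1$, together they imply $X_j(u)\le A\sqrt n\le G_{k_j}$ for all $u\in\W$. A union bound over $j\le T$ and \eqref{eq:pathwise} prove (b).

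Finally, the base learner's guarantee was applied only to the functions \eqref{eq:surrogate} and the zero function. These are affine when the losses are linear.
\end{proof}

\section{Details from Section~\ref{sec:linear}}\label{app:linear}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Condition \eqref{eq:growth} holds for every $r>0$. An affine function on $\Z_\rho$ is a linear function on the compact set $\Z_\rho\times\{1\}\subset\R^{d+2}$. Fact~\ref{fact:linear} therefore gives a base learner for affine losses with rate $A_0=C(d+2)\sqrt{\ln(eT)}$ in expectation. Apply Theorem~\ref{thm:main}(a) with either anchor rule, $A=A_0+2$ and $r=\epsilon/(6AL\sqrt T)$.
\end{proof}

\section{Details from Section~\ref{sec:convex}}\label{app:convex}

We run the algorithms of Fact~\ref{fact:convex} in dimension $m=d+1$ on the losses $(1+f_s)/2$, which doubles their bounds. Regret in Interface~\ref{int:base} never exceeds $2n\le2T$. Hence rate $A_0$ with failure probability $1/(2T)$ implies rate $A_0+1$ in expectation.

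\begin{proof}[Proof of Theorem~\ref{thm:convex}]
By Fact~\ref{fact:convex}(a), for each $\delta'\in(0,1)$ there is a base learner on every $\Z_\rho$ with failure probability $\delta'$ and rate
\[
A_0=2C(d+1)\sqrt{d+1+\ln(1/\delta')}\,\ln^{3/2}(eT).
\]
Use the exact rule, or the sampled rule if the losses are $L$-Lipschitz. For the high-probability bound, take $\delta'=\delta/(3T)$ and $A=A_0+2+3\sqrt{2\ln(3T/\delta)}$ in Theorem~\ref{thm:main}(b). For the expected bound, take $\delta'=1/(2T)$ and $A=A_0+3$ in Theorem~\ref{thm:main}(a). In both cases $r=\epsilon/(6AL\sqrt T)$ gives \eqref{eq:eps}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:variants}]
(a) If $\W=\R^d$, then $\Z_\rho$ is an affine image of $\ball\times[-1,1]$, so Fact~\ref{fact:convex}(b) applies with $\kappa=\sqrt2$. In the constrained case put $\sigma=\min\{\rho,1\}$. Then
\[
\tfrac{\sigma}{2c}\ball\times[\tfrac12,1]\subseteq\Z_\rho\subseteq\sigma\ball\times[0,1].
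\]
Indeed, a point of the left set has $\|x/\theta\|\le1/c$ and $\|x\|\le\rho$, and the right inclusion follows from $\W\subseteq\ball$. The image of $\Z_\rho$ under $(x,\theta)\mapsto(2cx/\sigma,4\theta-3)$ therefore lies between the centred balls of radii $1$ and $\sqrt{4c^2+9}\le4c$.

An invertible affine map does not change regret. Since $n^{3/4}\le T^{1/4}\sqrt n$, Fact~\ref{fact:convex}(b) gives in both cases a base learner with rate
\[
A_0=O\bigl(\sqrt c\,(d(d+\ln T))^{1/4}T^{1/4}\bigr)
\]
in expectation. Theorem~\ref{thm:main}(a) and \eqref{eq:eps} give the claim.

(b) We have $|\ell_t(w)|\le B+L\|w\|\le2L\max\{B/L,\|w\|\}$. Thus \eqref{eq:growth} holds with $2L$ in place of $L$ and with $r=B/L$. Theorem~\ref{thm:main}(a), with the base learner from the proof of Theorem~\ref{thm:convex}, gives
\[
\E[\regret_T(u)]\le A\sqrt T\Bigl(12B+800L\|u\|\sqrt{\log_2(1+2L\|u\|/B)}\Bigr),\qquad A=\otil(d^{3/2}).\qedhere
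\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:converse}]
Given a convex $f_t:\ball'\to[0,1]$, define $\ell_t(sy,s)=s(f_t(y)-1)$, so that $\ell_t(0)=0$. This function is convex on $\{s>0\}$, where it is the perspective of $f_t-1$, and it is linear on segments that end at the origin. It is therefore convex on $\W$. Also $|\ell_t(sy,s)|\le s\le\|(sy,s)\|_2$.

If $f_t$ is $\frac12$-Lipschitz, then
\begin{align*}
|\ell_t(sy,s)-\ell_t(s'y',s')|&\le|s-s'|+\tfrac12s'\|y-y'\|_2\\
&\le\tfrac32|s-s'|+\tfrac12\|sy-s'y'\|_2,
\end{align*}
so $\ell_t$ is $2$-Lipschitz.

When the given learner proposes $w_t=(s_ty_t,s_t)$, play $y_t$, taking $y_t=0$ if $s_t=0$. Observe $f_t(y_t)$ and return $\ell_t(w_t)=s_t(f_t(y_t)-1)$. Since $f_t\le1$ and $s_t\le1$, we have $f_t(y_t)-1\le\ell_t(w_t)$. Consequently, on the event of the hypothesis, every $y\in\ball'$ satisfies
\[
\sum_{t=1}^T\bigl(f_t(y_t)-f_t(y)\bigr)\le\regret_T\bigl((y,1)\bigr)\le\epsilon+\sqrt2\,\Gamma.\qedhere
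\]
\end{proof}

\end{document}
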